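# A Dimension Threshold for Generic Sure Independence Screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Screening complex predictors requires a dependence measure that remains valid when the type of data changes. Ball covariance was proposed for this purpose, but its published guarantees restrict either the joint distribution or the geometry of the sample space. We study how far such a measure can reach in arbitrary separable metric spaces. The answer depends on an index $\kappa$, defined by comparing small-ball probabilities with $\exp\{-\kappa\log_2(1/r)\log\log(1/r)\}$. When one variable is discrete, Ball covariance characterizes independence if the other has $\kappa<1$. It can fail at $\kappa=1$, with countably many categories. A modified Ball covariance characterizes independence for every joint distribution whose marginals have $\kappa<1$, which includes all spaces of finite Hausdorff dimension. At $\kappa=2$, every measure based on the distances among a fixed number of observations fails for some distribution. For marginals of dimension at most $d$ and a fixed Lipschitz signal, we prove strong screening consistency when $\log p=o(n)$. We also show that the worst-case population utility is doubly exponentially small in $d$, and that avoiding this requires a statistic of degree exponential in $d$.

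**Keywords:** Ball Covariance; Metric Space; Small-Ball Probability; Variable Screening.

## 1. INTRODUCTION

Modern studies record very many predictors, and these may be shapes, trees, curves or distributions as well as numbers. Sure independence screening (Fan and Lv, 2008) reduces such data by ranking the predictors with a marginal utility. Li et al. (2012) made the method model-free by using distance correlation. Pan et al. (2019) used Ball correlation, which requires no moments and depends only on comparisons of distances. Their goal was a generic procedure, suitable for any type of data.

Such a procedure can retain an active predictor only if its population utility detects the dependence. Several sufficient conditions are known. Distance covariance works in spaces of strong negative type (Lyons, 2013). Ball covariance works in Banach spaces under conditions on the density or the support of the joint distribution (Pan et al., 2019, 2020). Wang et al. (2024) treated directionally limited metrics and certain limits of them, with a further condition on the joint distribution. Zhou and Müller (2025) characterized independence by distance profiles under strong negative type or a doubling condition on the measures. Some condition is necessary, since Davies (1971) constructed two different probability measures that agree on all balls.

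We ask how large a distribution can be before these methods fail, when nothing else is assumed about the metric. Table 1 summarizes the answer in terms of the index $\kappa$ of Definition 2.

*Table 1: Characterization of independence over all separable metric spaces.*

| Marginal index | Ball covariance, one variable discrete | Best measure of fixed degree, any joint law |
|---|---|---|
| $\kappa<1$ | holds (Theorem 1) | holds with degree 8 (Theorem 1) |
| $\kappa\le1$ | fails (Theorem 2) | not determined |
| $\kappa\le2$ | fails | fails (Theorem 4) |

The results have four main features. i) The positive results need no linear structure, negative type, doubling property or joint density. They cover every object described by finitely many real parameters, under any distance that is locally Hölder in those parameters. ii) The constant 1 is exact for Ball covariance with a discrete variable. iii) No increase of the degree, to any fixed value, can move the threshold beyond 2. iv) The same mechanism appears in finite dimension, where it determines the worst-case strength of the screening signal.

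Section 2 gives the procedure and its theoretical properties. Section 3 treats statistics of higher degree, and Section 4 lists the remaining questions. Proofs are in the Appendix.

## 2. METHODOLOGIES

### 2.1 A Review of Ball Covariance

Let $X$ and $Y$ take values in separable metric spaces, with both distances written as $\zeta$. Let $\theta$ be their joint law, let $\mu$ and $\nu$ be the marginals, and put $\Delta=\theta-\mu\otimes\nu$. Write $B(x,r)$ for a closed ball and $B[x,x']=B(x,\zeta(x,x'))$. Ball covariance is given by

$$\mathbf{BCov}^2(X,Y)=\iint\Delta^2(B[x,x']\times B[y,y'])\,\theta(dx,dy)\,\theta(dx',dy').$$

**Definition 1.** *A utility has degree $k$ if it is a functional of the joint law of the two $k\times k$ distance matrices of $k$ independent copies of $(X,Y)$.*

Distance correlation has degree 4, and Ball correlation has degree 6.

**Definition 2.** *The index of $\mu$ at $x$ is*

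$$\kappa_\mu(x)=\liminf_{r\downarrow0}\frac{\log\{1/\mu(B(x,r))\}}{\log_2(1/r)\,\log\log(1/r)}.$$

*We call $\mu$ subcritical if $\kappa_\mu<1$ $\mu$-almost everywhere.*

Doubling measures have index zero. So does every measure carried by countably many sets of finite Hausdorff dimension. Indeed, suppose that $A$ has dimension less than $s$. The points of $A$ at which $\mu(B(x,r))\le r^s$ for all $r\le1/m$ form a null set, because they can be covered by small sets with $\sum(\operatorname{diam})^s$ arbitrarily small. Subcritical measures may also have infinite dimension.

### 2.2 The Screening Procedure

To handle arbitrary joint laws, we draw the two balls independently. Blum et al. (1961) made the same modification to Hoeffding's statistic.

**Definition 3.** *The product Ball covariance is given by*

$$\mathbf{PBCov}^2(X,Y)=\int\Delta^2(B[x,x']\times B[y,y'])\,\mu(dx)\mu(dx')\nu(dy)\nu(dy').$$

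With $\delta^X_{ij,l}=I(X_l\in B[X_i,X_j])$ for independent copies $(X_i,Y_i)$, this is the expectation of the kernel

$$\tfrac14(\delta^X_{12,5}-\delta^X_{12,6})(\delta^Y_{34,5}-\delta^Y_{34,6})(\delta^X_{12,7}-\delta^X_{12,8})(\delta^Y_{34,7}-\delta^Y_{34,8}).\tag{1}$$

It therefore has degree 8.

Now let $X^{(1)},\dots,X^{(p)}$ be predictors with arbitrary mutual dependence. As in Pan et al. (2019), the active set is $\mathcal A=\{j:X^{(j)}\text{ and }Y\text{ are dependent}\}$. Given $n$ independent observations, the procedure has two steps.

(i) Compute $\widehat\rho_j$, the value of $\mathbf{PBCov}^2(X^{(j)},Y)$ at the empirical distribution.

(ii) Retain $\widehat{\mathcal A}=\{j:\widehat\rho_j\ge\tau\}$.

### 2.3 Theoretical Properties

**Theorem 1.** (*Characterization below the threshold*) *Suppose that $\mu$ is subcritical.*

(i) *If $Y$ is discrete, then $\mathbf{BCov}(X,Y)=0$ if and only if $X$ and $Y$ are independent.*

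(ii) *If $\nu$ is subcritical, then $\mathbf{PBCov}(X,Y)=0$ if and only if $X$ and $Y$ are independent.*

(iii) *If a probability measure $\mu'$ satisfies $\mu'(B[x,x'])=\mu(B[x,x'])$ for $\mu\otimes\mu$-almost every $(x,x')$, then $\mu'=\mu$.*

Part (i) covers, for example, a genotype and a shape. Part (iii) gives the correspondence theorem for the metric distribution function of Wang et al. (2024), with subcriticality of $\mu$ in place of their geometric condition.

**Theorem 2.** (*The constant is exact*) *There are a random element $X$ of a compact metric space, with $\kappa_\mu=1$ almost everywhere, and a nonconstant $Y=f(X)$ such that $\mathbf{BCov}(X,Y)=0$. Here $Y$ takes countably many values at mutual distance one. Theorem 1(iii) also fails for a measure of index 1.*

For screening we need a quantitative bound. Say that $\mu$ has *dimension at most $d$* if

$$\int\log\frac1{\mu(B(x,r))}\,\mu(dx)\le d\log(1/r),\qquad 0<r\le1/2.$$

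This holds for every $\mu$ if, for each such $r$, the space can be covered by at most $r^{-d}$ sets of diameter at most $r$. We measure the signal by

$$S(X,Y)=\sup\{\operatorname{Cov}(g(X),h(Y)):\ g,h\text{ are 1-Lipschitz with values in }[0,1]\},$$

which vanishes exactly under independence. For $d\ge1$ and $0<\delta\le1$, we use two conditions.

(C1) The laws of $Y$ and of each $X^{(j)}$ have dimension at most $d$.

(C2) $S(X^{(j)},Y)\ge\delta$ for every $j\in\mathcal A$.

Neither condition refers to the utility used for screening.

**Theorem 3.** (*Strong screening consistency*) *Under (C1) and (C2), every $j\in\mathcal A$ satisfies*

$$\mathbf{PBCov}^2(X^{(j)},Y)\ge\exp(-e^{72d/\delta}).\tag{2}$$

*If $\tau$ is half the right side of (2), then*

$$\mathbb P(\widehat{\mathcal A}\ne\mathcal A)\le2p\exp(-n\tau^2/32).$$

*In particular, $\mathbb P(\widehat{\mathcal A}=\mathcal A)\to1$ when $d$ and $\delta$ are fixed and $\log p=o(n)$.*

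## 3. EXTENSIONS

We next ask whether a more elaborate statistic can pass the threshold, or improve the double exponential in (2).

### 3.1 Utilities of Any Fixed Degree

**Theorem 4.** (*A barrier for all fixed degrees*) *For every $k$, there are a random element $X$ of a bounded, complete, separable metric space and a fair sign $Y=f(X)$ with the following properties.*

(i) *$\kappa_\mu=2$ almost everywhere.*

(ii) *The space consists of two clusters at distance one, and the cluster of $X$ predicts $Y$ with probability at least $0.99$.*

(iii) *Every utility of degree $k$ has the same value at $\theta$ as at $\mu\otimes\nu$.*

The index in (i) does not grow with $k$. Every separable metric space embeds isometrically in $C[0,1]$, so the examples of Theorems 2 and 4 also occur in Banach spaces.

**Corollary 1.** *In Theorem 4, take $X^{(1)}=X$, and let $X^{(2)},\dots,X^{(p)}$ be independent copies of $X$ that are independent of $(X,Y)$. Rank the predictors by the U-statistic of a fixed bounded measurable function of the two $k\times k$ distance matrices. There is $a>0$ such that, for all large $n$ and all $p\ge2$, with probability at least $a$, at least $a(p-1)$ inactive predictors score at least as high as the active one.*

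### 3.2 Signal Strength in Finite Dimension

**Theorem 5.** (*Degree and signal strength*)

(i) *For all sufficiently large $d$, there is a pair with marginals of dimension at most $d$ and $S(X,Y)\ge1/5$ that has the following property. For every $k\le e^{d/50}$, the laws of the two $k\times k$ distance matrices under $\theta$ and under $\mu\otimes\nu$ are within total variation distance $\exp(-e^{d/50})$.*

(ii) *For each $\delta\in(0,1]$ there is $C_\delta$ with the following property. For every $d\ge1$, some utility of degree at most $e^{C_\delta d}$, with kernel bounded by 2, vanishes under independence and is at least $e^{-C_\delta d}$ whenever the marginals have dimension at most $d$ and $S(X,Y)\ge\delta$.*

Thus, for fixed $\delta\le1/5$, the doubly exponential order of (2) is optimal among all kernels bounded by one and of degree at most $e^{d/50}$. It improves to a single exponential once the degree is a sufficiently large exponential in $d$.

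## 4. DISCUSSION

We have located the size at which distance-based screening stops being generic. The threshold is exact for Ball covariance with a discrete variable, and is determined within a factor of two for the best statistic of fixed degree. These are statements about all metrics. Particular geometries, such as strong negative type, allow much larger distributions.

Three questions remain. First, we do not know the exact constant in $[1,2]$ for statistics of fixed degree, or for Ball covariance with finitely many categories. Second, we do not know whether the original Ball covariance can replace its product version in Theorem 1(ii). Third, Theorem 5(i) bounds population utilities and is not a sample-size lower bound for arbitrary procedures. A finite-sample counterpart would be useful.

## APPENDIX

### A.1 Approximation by Mixtures of Balls

We remove mixtures of smaller and smaller balls from a Lipschitz function. The scheme of successive subtraction resembles the usual proof of Tietze's extension theorem. By separability, all balls of positive radius about $\mu$-almost every point have positive mass.

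Let $g$ be $L$-Lipschitz with values in $[0,1]$, where $L\ge1$. Let $E$ be a Borel set and $\eta,\beta\in(0,1/2]$. Put

$$\Lambda=\frac2{1-\beta},\qquad\alpha=\frac{\eta\beta}6,\qquad r_j=\frac{\eta\Lambda^{-j}}{2L},\qquad\varphi_j(x,y)=\frac1{\beta r_j}\int_{(1-\beta)r_j}^{r_j}I(y\in B(x,t))\,dt.$$

Starting from $g_0=g$, define

$$K_j=E\cap\{g_j\ge\eta\},\qquad F_j(y)=\alpha\int_{K_j}\frac{\varphi_j(x,y)}{\mu(B(x,2r_j))}\,\mu(dx),\qquad g_{j+1}=g_j-F_j.$$

Then $G_J=g-g_J$ is a nonnegative mixture of indicators of balls. Their centers lie in $E$ and have a density with respect to $\mu$. The sets $K_j$ decrease.

**Lemma 1.** *We have $0\le G_J\le g$ for every $J$. With $a_j(x)=\mu(B(x,2r_{j+1}))/\mu(B(x,2r_j))$,*

$$\sum_{j\ge0}\int_{K_j}a_j\,d\mu\le\frac1\alpha,\qquad\sum_{j<J}a_j(x)\ge J\,\mu(B(x,2r_J))^{1/J}.\tag{3}$$

*Proof.* If $x\in B(y,r)$, then $B(x,2r)\supset B(y,r)$. Hence

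$$\int_{B(y,r)}\frac{\mu(dx)}{\mu(B(x,2r))}\le1\quad\text{for all }y\text{ and }r>0.$$

This gives $F_j\le\alpha$. The difference $|\varphi_j(x,y)-\varphi_j(x,y')|$ is at most $\zeta(y,y')/(\beta r_j)$, and it vanishes unless $x\in B(y,r_j)\cup B(y',r_j)$. Thus $\operatorname{Lip}(F_j)\le2\alpha/(\beta r_j)=\eta/(3r_j)$. Since $\Lambda\ge2$,

$$r_j\operatorname{Lip}(g_j)\le\frac\eta2+\frac\eta3\sum_{i<j}\frac{r_j}{r_i}\le\frac{5\eta}6.$$

If $F_j(y)>0$, then $y$ is within $r_j$ of a point of $K_j$, so $g_j(y)\ge\eta/6\ge F_j(y)$. By induction, every $g_j$ is nonnegative.

It follows that $\sum_j\int F_j\,d\mu\le1$. Since $\varphi_j(x,\cdot)=1$ on $B(x,2r_{j+1})$, Tonelli's theorem gives the first inequality in (3). The second is the arithmetic–geometric mean inequality, because the product of the $a_j$ telescopes. ∎

**Lemma 2.** *If $\mu$ is subcritical, then $\int_E(g-G_J)\,d\mu$ can be made arbitrarily small by the choice of $\eta,\beta,J$.*

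*Proof.* By (3), $C(x)=\sum_ja_j(x)$ is finite for almost every $x\in K_\infty=\bigcap_jK_j$. At such a point, $\mu(B(x,2r_J))\le(C(x)/J)^J$ for every $J$. For $2r_{J+1}<r\le2r_J$, we have $\log_2(1/r)\sim J\log_2\Lambda$ and $\log\log(1/r)\sim\log J$. Therefore $\kappa_\mu(x)\ge1/\log_2\Lambda$, and

$$\lim_{J\to\infty}\int_Eg_J\,d\mu\le\eta+\mu\{\kappa_\mu\ge1/\log_2\Lambda\}.$$

As $\beta\downarrow0$, the last term tends to $\mu\{\kappa_\mu\ge1\}=0$. ∎

### A.2 Proof of Theorem 1

Independence makes both covariances vanish, so only the converses need proof.

**Lemma 3.** *Let $\mu$ be subcritical, and let $\lambda,\lambda'$ be probability measures with $\lambda\le C\mu$ for some $C$. If $\lambda'(B[x,x'])=\lambda(B[x,x'])$ for $\lambda\otimes\lambda$-almost every pair, then $\lambda'=\lambda$.*

*Proof.* Let $E$ be the Borel set of $x$ for which equality holds for $\lambda$-almost every $x'$. Then $\lambda(E)=1$.

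Fix $x\in E$ and $r$ with $\lambda(B(x,r))>0$. The balls $B(x,t)$, $t\le r$, on which the two measures agree cover $\lambda$-almost all of $B(x,r)$. Their union is the union of a nondecreasing sequence of them. Hence $\lambda(B(x,r))\le\lambda'(B(x,r))$ for all $x\in E$ and all $r$.

For Lipschitz $g$ with values in $[0,1]$, Lemma 1 gives

$$\int G_J\,d\lambda\le\int G_J\,d\lambda'\le\int g\,d\lambda'.$$

Also $\int(g-G_J)\,d\lambda\le C\int_E(g-G_J)\,d\mu$, so Lemma 2 yields $\int g\,d\lambda\le\int g\,d\lambda'$. Applying this to $1-g$ gives equality. Bounded Lipschitz functions determine a probability measure. ∎

Part (iii) is the case $\lambda=\mu$. For (i), fix $y$ with $\nu\{y\}>0$, and let $\lambda\le\mu/\nu\{y\}$ be the law of $X$ given $Y=y$. Restrict the integral defining $\mathbf{BCov}^2$ to pairs whose responses both equal $y$. The second ball is then $\{y\}$, and

$$\Delta(B\times\{y\})=\nu\{y\}\{\lambda(B)-\mu(B)\}.$$

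If $\mathbf{BCov}=0$, Lemma 3 gives $\lambda=\mu$ for each such $y$, which is independence.

For (ii), put $M(x,y)=\sup_{r,t}|\Delta(B(x,r)\times B(y,t))|$. Rational radii suffice in the supremum, so $M$ is measurable.

**Lemma 4.** $\mathbf{PBCov}^2(X,Y)\ge\frac1{64}\left(\iint M\,d\mu\,d\nu\right)^4$.

*Proof.* We use the bound

$$|\operatorname{Cov}(U,V)|\le\mathbb E|U|\quad\text{when }0\le V\le1.\tag{4}$$

Suppose that $|\Delta(B(x,r)\times B(y,t))|=\gamma>0$. Let $F$ be the distribution function of $R=\zeta(x,X)$. By (4), $F(r)\ge\gamma$. Since $\mathbb P\{F(R)\le u\}\le u$, the event $\{R\le r,\ F(R)>F(r)-\gamma/4\}$ has probability at least $\gamma/4$. On this event, replacing $r$ by $R$ changes $\Delta$ by at most $\gamma/4$.

The same argument applies to the second ball. The integral over $(x',y')$ in Definition 3 is therefore at least $(\gamma/4)^2(\gamma/2)^2=\gamma^4/64$. Take the supremum over $r,t$ and apply Jensen's inequality. ∎

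If $\mathbf{PBCov}=0$, then $M=0$ almost everywhere. Let $G,H$ be mixtures constructed from Lipschitz functions $g,h$, using $\mu,\nu$ and taking $E$ to be the whole space. Tonelli's theorem gives $\mathbb E\{G(X)H(Y)\}=\mathbb EG(X)\,\mathbb EH(Y)$. Lemma 2 and (4) then give $\operatorname{Cov}(g(X),h(Y))=0$ for all such $g,h$. This proves independence. ∎

### A.3 Proof of Theorem 3

Fix an active predictor $X$ and a 1-Lipschitz $g$ with values in $[0,1]$. In Section A.1 take $L=1$, $\beta=1/2$ and $\eta=\delta/12$, and put

$$b=3d/\eta,\qquad J=\lceil12e^b/\eta^2\rceil,\qquad E=\{x:\mu(B(x,2r_J))\ge e^{-bJ}\}.$$

Here $2r_J=\eta4^{-J}\ge e^{-3J}$. Condition (C1) and Markov's inequality give $\mu(E^c)\le\eta$. By (3), $\mu(K_J)\le e^b/(\alpha J)\le\eta$. Thus $\int(g-G_J)\,d\mu\le3\eta$. The density of the centers in $G_J$ is at most $Je^{bJ}$.

Approximate a function $h$ of the response by $H_J$ in the same way. By (4),

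$$\operatorname{Cov}(g(X),h(Y))\le6\eta+\operatorname{Cov}(G_J(X),H_J(Y))\le\frac\delta2+J^2e^{2bJ}\iint M\,d\mu\,d\nu.$$

Condition (C2) and Lemma 4 now give

$$\mathbf{PBCov}^2(X,Y)\ge2^{-10}\delta^4J^{-8}e^{-8bJ}\ge e^{-10bJ}.$$

Since $b\ge36$ and $J\le2b^2e^b$, we have $10bJ\le e^{2b}$. This proves (2).

The estimate $\widehat\rho_j$ is the V-statistic of the kernel (1), which is bounded by $1/4$. Its bias is at most $14/n$, and changing one observation changes it by at most $4/n$. If $n\ge28/\tau$, the bounded differences inequality gives

$$\mathbb P\{|\widehat\rho_j-\mathbf{PBCov}^2(X^{(j)},Y)|\ge\tau\}\le2\exp(-n\tau^2/32).$$

For smaller $n$ the right side exceeds one. Inactive predictors have utility zero and active ones have utility at least $2\tau$, so a union bound completes the proof. ∎

### A.4 Proof of Theorem 2

Our examples use the type of metric introduced by Davies (1971). Consider sequences $x=(x_0,x_1,\dots)$, where $x_i$ is a vertex of a countable graph that may depend on the earlier coordinates. Every vertex is adjacent to itself, and the graph for $x_0$ is complete. If $x$ and $x'$ first differ at $i$, put

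$$\zeta(x,x')=\begin{cases}2^{-i},&x_i\text{ and }x_i'\text{ are adjacent},\\2^{1-i},&\text{otherwise}.\end{cases}$$

To check the triangle inequality, take the first index $i$ at which three points do not all agree. If all three differ there, the distances lie in $[2^{-i},2^{1-i}]$. Otherwise two distances are equal and the third is no larger.

The space is complete and separable, and it is compact if all the graphs are finite. Balls of radius at least one are the whole space. For $2^{-i}\le r<2^{1-i}$, the ball has *level $i$*, and

$$B(x,r)=\{x':x'_l=x_l\text{ for }l<i,\ x'_i\text{ is adjacent to }x_i\}.\tag{5}$$

It lies between the cylinders that fix the coordinates through $i$ and through $i-1$. Consequently, if the conditional probability of $x_i$ given its predecessors is $i^{-c+o(1)}$, then $\kappa_\mu(x)=c$.

For Theorem 2 we use graphs with a hub, as in Preiss's counterexample to the differentiation theorem (see Cérou and Guyader, 2006). Put $\varepsilon_0=1$ and

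$$\varepsilon_i=\frac1{\lceil2i\log^2(i+2)\rceil}\quad(i\ge1),\qquad\pi_i=\prod_{l>i}(1-\varepsilon_l),\qquad\nu_m=\varepsilon_m\pi_m.$$

For $0\le m<i$, define

$$D_{mi}=\frac{1-\varepsilon_i}{\varepsilon_i}\Big(\frac{\pi_i}{\nu_m}-1\Big),\qquad w_{mi}=\frac{1-\varepsilon_i}{D_{mi}}.$$

The ratio $\pi_i/\nu_m$ is rational and at least $1/(1-\varepsilon_i)$. Thus $D=D_{mi}$ is rational and at least one. Write $D-\lfloor D\rfloor+1=u/v$ with positive integers $v\le u$. Form a weighted graph $\Gamma_{mi}$ from three parts:

- a hub of probability $\varepsilon_i$, adjacent to every vertex;
- $\lfloor D\rfloor-1$ ordinary vertices of probability $w_{mi}$ each, adjacent only to themselves and the hub;
- a remainder of total probability $w_{mi}u/v$, spread equally over a $(2v-1)$-regular simple graph on $2u$ vertices.

The probabilities sum to one. For every vertex other than the hub, its neighbors other than the hub, itself included, have total probability $w_{mi}$.

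Let $X_0$ be constant. Draw $X_i$ from $\Gamma_{mi}$, where $m$ is the last earlier index at which a hub was drawn, or zero if there is none. A hub is drawn at step $i$ with probability $\varepsilon_i$ regardless of the past. Only finitely many hubs occur almost surely. Let $Y$ be the index of the last one, or zero if none occurs. Then $\mathbb P(Y=m)=\nu_m\in(0,1)$.

Fix $x$ whose last hub index is $m$, and let $B$ be its ball of level $i\ge1$. If $i\le m$, then $B$ depends only on the coordinates before $m$. For $i=m$ this holds because the hub is adjacent to every vertex. These coordinates are independent of $\{Y=m\}$, so $\mathbb P(Y=m\mid X\in B)=\nu_m$. If $i>m$, then

$$\mathbb P(Y=m\mid X\in B)=\frac{w_{mi}}{w_{mi}+\varepsilon_i}\,\pi_i=\nu_m.$$

Hence $\Delta(B\times\{m\})=0$ for every ball centered at $x$, with radius zero obtained as a limit. A ball centered at $m$ is either $\{m\}$ or the whole response space. Therefore $\mathbf{BCov}(X,Y)=0$.

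For fixed $m$, we have $\varepsilon_iD_{mi}\to1/\nu_m-1>0$. Thus $w_{mi}=i^{-1+o(1)}$ and $\sum_iw_{mi}<\infty$. The remainder has probability at most $2w_{mi}$, so the Borel–Cantelli lemma shows that $X_i$ is eventually ordinary almost surely. Hence $\kappa_\mu=1$ almost everywhere.

Finally, let $\lambda$ be the law of $X$ given $Y=0$. It differs from $\mu$, but agrees with $\mu$ on every ball centered at $\lambda$-almost every point. In particular, it also has index 1. ∎

### A.5 A Signed Weight That Vanishes on Common Neighborhoods

Theorems 4 and 5 require cancellation on intersections of $k$ balls. We move an error through successively larger layers until it disappears. This strategy is inspired by constructions of Banach spaces without the approximation property (Enflo, 1973; Szankowski, 1978). The next lemma uses the symmetrization argument of Nisan and Szegedy (1994). Write $\|\omega\|$ for the sum of the absolute weights of a signed measure.

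**Lemma 5.** *Let $\Phi$ have $T$ elements, and let $\ell\ge1$. There is a signed measure $\omega$ on the subsets of $\Phi$, with at most $(T+1)^\ell$ atoms and $\|\omega\|\le4\ell^2/T$, such that*

$$\int h\,d\omega=\frac1T\sum_{y\in\Phi}h(\{y\})-h(\varnothing)\tag{6}$$

*for every polynomial $h$ of degree at most $\ell$ in the membership indicators.*

*Proof.* Suppose that $|h|\le1$. Its average over subsets of size $j$ is a polynomial $P(j)$ of degree at most $\ell$, and the right side of (6) is $P(1)-P(0)$. If $T<2\ell^2$, its absolute value is at most $2\le4\ell^2/T$.

Otherwise let $A=\max_{[0,T]}|P'|$. Since $|P|\le1$ at the integers of $[0,T]$, Markov's polynomial inequality gives

$$A\le\frac{2\ell^2}T\max_{[0,T]}|P|\le\frac{2\ell^2}T\Big(1+\frac A2\Big).$$

Thus $A\le4\ell^2/T$, and the Hahn–Banach theorem supplies $\omega$ with the stated norm.

If the evaluation functionals at its atoms are linearly dependent, move along a dependence relation, in a direction that does not increase $\|\omega\|$, until an atom vanishes. Repeating this leaves at most as many atoms as the dimension of the polynomial space, which is at most $(T+1)^\ell$. ∎

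**Lemma 6.** *Let $k\ge1$, and let $q\ge4$ be a power of two. For an absolute constant $C$, put $\varepsilon=Ck^2(\log q)^2/q$, and suppose that $\varepsilon\le1/2$. There is a countable graph, with every vertex adjacent to itself, and a signed weight $s$ of total mass one with the following properties.*

(a) *The common neighborhood of any $1,\dots,k$ vertices has weight zero.*

(b) *$\|s-u_0\|\le\varepsilon$, where $u_0$ is uniform on $q^2$ vertices, called basic. Each basic vertex has weight in $[q^{-2}/2,\,3q^{-2}/2]$.*

(c) *The entropy of $|s|/\|s\|$ is at most $\log(2q^2)+Ck^3(\log q)^4/q$.*

*Proof.* **Step 1: layers.** Put $q_t=2^tq$ and $c_t=2\log_2q_t$. We construct disjoint sets $L_t$ of size $q_t^2$, beginning with any set $L_0$ of size $q^2$.

Identify $L_t$ with the affine plane over the field of order $q_t$, and split the field into four equal parts. This cuts each nonvertical line into four segments according to the first coordinate. Let $L_{t+1}$ index these $4q_t^2$ segments, and join each point to the segments that contain it. Each point of $L_t$ has $q_t$ upper neighbors, and each point of $L_{t+1}$ has $q_t/4$ lower neighbors.

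A *fan* with center $o$ is the set of all upper neighbors of $o$, or of all its lower neighbors. Two fans of the same direction with different centers share at most one point, because two points determine at most one line.

For $t\ge1$, there are $q_t^4$ pairs of fans of opposite directions contained in $L_t$. Their sizes are $q_t/2$ and $q_t/4$. If the identification of $L_t$ with the plane is uniformly random, a given pair shares $c_t$ or more points with probability at most

$$(q_t/2)^{c_t}(4q_t)^{-c_t}=q_t^{-6}.$$

We may therefore choose the identifications successively so that any two fans in $L_t$ with different centers share at most $c_t$ points.

**Step 2: the graph and its weight.** The vertices of the graph are the sets $\{o\}\cup U$, where $U$ is a subset of a fan with center $o$. Two vertices are adjacent if they intersect. Let $u_t$ be uniform on the singletons from $L_t$.

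For each fan $\Phi\subset L_t$ with center $o$, apply Lemma 5 with $\ell=kc_t$, and transfer the measure to the vertices by $U\mapsto\{o\}\cup U$. The resulting measure $\omega_\Phi$ has total mass zero and norm at most $e_t=16k^2c_t^2/q_t$.

Let $\omega_t^+$ be the average of $\omega_\Phi$ over the upper fans with centers in $L_t$. Let $\omega_t^-$ be the average over the lower fans with centers in $L_{t+1}$. Define

$$s=u_0+\sum_{t\ge0}(\omega_t^+-\omega_t^-).$$

Then $s$ has mass one, and $\|s-u_0\|\le2\sum_te_t\le\varepsilon$ for a suitable $C$. Only $\omega_0^+$ changes the weight of a singleton from $L_0$, and the change is at most $e_1q^{-2}$. This proves (b).

**Step 3: cancellation.** Fix vertices $v_1,\dots,v_j$ with $1\le j\le k$, and put $h(v)=\prod_{i\le j}I(v\cap v_i\ne\varnothing)$. Consider $h(\{o\}\cup U)$, where $U$ ranges over the subsets of a fan $\Phi\subset L_t$ with center $o$.

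If $o\in v_i$, the $i$th factor equals one. Otherwise $v_i=\{o'\}\cup U'$ with $o'\ne o$, and the factor depends only on the memberships of the points of $\Phi\cap v_i$. There is at most one such point if $o'\in L_t$, since $U'$ then lies in another layer. In the remaining case there are at most $c_t$, by Step 1. Hence $h(\{o\}\cup U)$ has degree at most $kc_t$.

Let $\bar h_t$ be the average of $h(\{x,y\})$ over joined pairs $x\in L_t$, $y\in L_{t+1}$. The degrees are constant on each side, so (6) gives

$$\omega_t^+(h)=\bar h_t-u_t(h),\qquad\omega_t^-(h)=\bar h_t-u_{t+1}(h).$$

The series telescopes to $s(h)=\lim_tu_t(h)$. This limit is zero because $v_1$ meets at most two layers. This proves (a).

**Step 4: entropy.** Let $V_t$ be the union of the supports of $\omega_\Phi$ over fans $\Phi\subset L_t$. Then $|V_t|\le5q_t^{2+kc_t}$. Apply Gibbs' inequality with the comparison distribution $u_0/2+\sum_t2^{-t-2}\operatorname{Unif}(V_t)$. Since $\|s\|\ge1$, the entropy is at most

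$$\log(2q^2)+\sum_t2e_t\{(t+2)\log2+\log|V_t|\}.$$

This gives (c), after increasing $C$ if necessary. ∎

### A.6 Proofs of Theorem 4 and Corollary 1

For $i\ge1$, let $q(i)$ be the least power of two exceeding $Ai\log^4(i+2)$. Choose $A=A(k)$ so large that the corresponding errors in Lemma 6 satisfy $\sum_i\varepsilon(i)\le0.01$. Let $s_i$ be the resulting weights.

Take independent coordinates, with $X_0$ a fair sign and $X_i\sim|s_i|/\|s_i\|$, and use the metric of Section A.4. Define

$$Y=X_0\prod_{i\ge1}\operatorname{sign}s_i(X_i).$$

The coordinate $X_i$ is nonbasic with probability at most $\varepsilon(i)$. Almost surely all but finitely many coordinates are basic, so the product is well defined. Moreover $\mathbb P(Y\ne X_0)\le0.01$, which proves (ii). A basic vertex has probability of order $q(i)^{-2}=i^{-2+o(1)}$, which proves (i).

Let $B$ be an intersection of at most $k$ balls of positive radius. If all radii are at least one, then $\mathbb E\{YI(X\in B)\}=\mathbb EY=0$. Otherwise let $i\ge1$ be the largest level among the balls. By (5), either $B$ is empty, or it fixes the coordinates before $i$ and restricts $x_i$ to a common neighborhood $N$ of between one and $k$ vertices. By independence of the coordinates, $\mathbb E\{YI(X\in B)\}$ then contains the factor $s_i(N)/\|s_i\|=0$.

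Zero radii follow by taking limits. Consequently, for any fixed points $z_1,\dots,z_k$,

$$\mathbb E\{Y\mid\zeta(X,z_1),\dots,\zeta(X,z_k)\}=0.\tag{7}$$

Now take $k$ independent observations, with predictor distance matrix $D$ and responses $Y_1,\dots,Y_k$. Let $\psi$ be bounded and measurable, and let $I\subset\{1,\dots,k\}$ be nonempty. Condition on all observations except one with index in $I$. Then (7) gives $\mathbb E\{\psi(D)\prod_{i\in I}Y_i\}=0$. The responses are therefore independent fair signs, independent of $D$, exactly as under $\mu\otimes\nu$. This proves (iii). ∎

For Corollary 1, let $U_j$ be the statistic for predictor $j$. The difference $U_1-U_2$ is a U-statistic with a fixed bounded kernel, and it has mean zero by Theorem 4(iii). If all its Hoeffding components vanish, it is zero almost surely. Otherwise let $c$ be the order of its first nonzero component. Then $n^{c/2}(U_1-U_2)$ converges in law to a Gaussian chaos with mean zero and positive variance (van der Vaart, 1998, Section 12.3).

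In both cases $\mathbb P(U_2\ge U_1)\ge2a$ for some $a>0$ and all large $n$. The fraction of inactive predictors with $U_j\ge U_1$ lies in $[0,1]$ and has mean at least $2a$. It is therefore at least $a$ with probability at least $a$. ∎

### A.7 Proof of Theorem 5

(i) Let $q$ be the largest power of two not exceeding $e^{d/12}$, and put $k=\lfloor e^{d/50}\rfloor$ and $J=\lfloor q^{1/3}\rfloor$. For large $d$ we have $k\le q^{1/4}$, so Lemma 6 gives $\varepsilon=O(q^{-1/2}\log^2q)$ and entropy at most $3\log q$.

Repeat the construction of Section A.6 with coordinates $X_0,\dots,X_J$ only, using this same weight $s$ at every positive level. A ball of level $i$ contains the cylinder that fixes the coordinates through $\min(i,J)$. For a radius $r\le1/2$ of level $i$, it follows that

$$\int\log\frac1{\mu(B(x,r))}\,\mu(dx)\le\log2+3i\log q\le4i\log q\le d\log(1/r),$$

where we used $\log(1/r)\ge i/3$. The binary response also has dimension at most $d$. The functions $(1+x_0)/2$ and $(1+y)/2$ are 1-Lipschitz, and $J\varepsilon\to0$. Hence, for large $d$,

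$$S(X,Y)\ge\tfrac14\mathbb E(X_0Y)=\tfrac14\|s\|^{-J}\ge\tfrac15.$$

The argument for (7) applies to balls of radius at least $2^{-J}$. Thus, after each off-diagonal predictor distance is replaced by $\max(\zeta,2^{-J})$, the two distance matrices have the same joint law under $\theta$ and $\mu\otimes\nu$. This replacement changes nothing unless two predictor observations coincide.

For large $d$, each vertex has probability at most $q^{-2}+\varepsilon\le q^{-1/3}$. The total variation distance is therefore at most $k^2q^{-J/3}\le e^{-J}\le\exp(-e^{d/50})$. Smaller degrees follow by marginalization.

(ii) We use a standard partition statistic on Voronoi cells. Put $\eta=\delta/12$ and $m=\lceil\eta^{-1-d/\eta}\rceil$. From $2m$ independent observations, take landmarks $X'_1,\dots,X'_m$ and $Y'_1,\dots,Y'_m$. For a new observation, let $A$ and $B$ index the landmarks nearest to $X$ and $Y$, with ties resolved by index. Let $\Delta_{ab}$ be the conditional covariance of $I(A=a)$ and $I(B=b)$ given the landmarks, and set

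$$\rho=\mathbb E\sum_{a,b}\Delta_{ab}^2.$$

This utility vanishes under independence. It has degree $2m+4$, with kernel

$$I(A_1=A_2)\{I(B_1=B_2)-2I(B_1=B_3)+I(B_3=B_4)\}.$$

By Markov's inequality, $\mu(B(X,\eta))\ge\eta^{d/\eta}$ with probability at least $1-\eta$. Such a ball contains no landmark with probability at most $e^{-1/\eta}\le\eta$. Hence $\mathbb E|g(X)-g(X'_A)|\le3\eta$ for every 1-Lipschitz $g$ with values in $[0,1]$, and likewise for $Y$. By (4) and the Cauchy–Schwarz inequality,

$$\delta\le6\eta+\mathbb E\sum_{a,b}|\Delta_{ab}|\le\frac\delta2+m\sqrt\rho.$$

Thus $\rho\ge\delta^2/(4m^2)$, which proves the claim. ∎
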